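# On approximating the root from below when the errors in setting the x-levels decrease at an unknown rate

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

Suppose that the root $\theta$ of a regression equation $M(x)=0$ is sought sequentially, and that the trial intended for the level $X_n$ is made at $X_n+u_n$, where $u_n$ is not observed. This situation was studied by DUPAČ and KRÁL [4]. We say that a procedure *approximates $\theta$ from below* if, with probability one, $X_n\to\theta$ and $X_n\le\theta$ for all large $n$. For $u_n=0$, ANBAR [1] obtained such a procedure by biasing the Robbins-Monro recursion; see also KRASULINA [7].

Let $\alpha_n$ bound the variance of $u_n$. ISOGAI [6] proved that Anbar's process with steps $A/n$ converges if $\sum\alpha_n/n<\infty$. He proved that it stays below $\theta$ under the much stronger condition $\alpha_n=Ln^{-d}$, $d>1$. Its distance from $\theta$ is then of order
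$$\ell_n=(2n^{-1}\log\log n)^{1/2}.$$

We determine the cost of removing the stronger condition. Call a procedure *safe* if it approximates $\theta$ from below for all martingale difference errors $u_n$ with $\sum\alpha_n/n<\infty$. The question is how close to $\theta$ a safe procedure can stay when the errors are in fact small or absent. Assume that $M$ lies in a known sector, has a known slope $\beta$ at $\theta$, and has a known bound $\kappa$ on its nonlinearity, as in (2.1) and (2.2). For independent $N(0,\sigma^2)$ response errors, the answers are as follows.

1. If $\sigma$ is only known to lie in an interval, however short, the best rate is $1/\log n$. For each $c>0$ a safe procedure has $\theta-X_n\sim c/\log n$. No safe procedure has $\theta-X_n=o(1/\log n)$ in all models with $u_n\equiv0$.

2. If $\sigma$ is known, the rate $\ell_n$ can be kept. Put $r=\sqrt2\,\kappa\beta\sigma$. The infimum of the bounds on $\limsup(\theta-X_n)/\ell_n$ that safe procedures can guarantee when $u_n\equiv0$ is
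$$G=\begin{cases}2\sigma/\beta,& r\le1,\\ (r+r^{-1})\,\sigma/\beta,& r>1.\end{cases}\tag{1.1}$$
The infimum is unchanged if the bound is required whenever $\sum\alpha_n/\sqrt n<\infty$.

The constant of the process in [6] exceeds $2\sigma/\beta$. Thus, with $\sigma$ known, the rate condition can be removed without loss exactly when $r\le1$.

In [6] the conditional law of $u_n$ depends only on $n$ and $X_n$. For this narrower class, statement 1 holds as it stands, and so does statement 2 when $r\le1$. When $r>1$ we determine the constant for that class only within a factor $2/\sqrt3$. Our upper bounds extend to i.i.d. response errors with a fourth moment. They do not cover the level-dependent response errors of [6].

Iterated logarithm lower bounds without setting errors are due to FARRELL [5] and to DUCHI and HAQUE [3], and the bound $2\sigma/\beta$ is of that kind. Asking for validity on a large class and accuracy on a subclass is the problem of adaptive confidence intervals. It was treated at a fixed sample size by CAI and LOW [2], and under unknown contamination by LUO and GAO [9] and by WANG, CHAI and GAO [13]. We borrow two ideas: the second moment of the response carries information on setting errors (WANG [12]), and bias can be detected by comparing estimates of different precision (LEPSKII [8]). To our knowledge, statement 1 and the formula (1.1) with its threshold are new.

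Section 2 describes the models. In section 3 two procedures are defined and shown to converge. Section 4 contains lemmas, and section 5 proves the upper and lower bounds.

## 2. Preliminaries

The constants $0<K_1<\beta<K_2$ and $\kappa>0$ are fixed and known. The function $M$ is measurable, $M(\theta)=0$, and
$$K_1\le M(x)/(x-\theta)\le K_2\qquad(x\ne\theta),\tag{2.1}$$
$$|x-\theta-M(x)/\beta|\le\kappa M(x)^2\qquad\text{for all }x.\tag{2.2}$$
Given (2.1), condition (2.2) holds for some $\kappa$ if and only if $M(x)=\beta(x-\theta)+O((x-\theta)^2)$ near $\theta$. This follows from (5.1) of [6].

A *procedure* chooses $X_n$ as a measurable function of a randomizing variable $\omega$, whose law is fixed, and of $Y_1,\dots,Y_{n-1}$, where
$$Y_n=M(X_n+u_n)+v_n.$$
Let $\mathfrak F_n$ be generated by $\omega,Y_1,\dots,Y_n$, and $\mathfrak A_n$ by $\omega,u_1,v_1,\dots,u_n,v_n$. For some unknown constants $\alpha_n$ we assume
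$$E[u_n|\mathfrak A_{n-1}]=0,\qquad E[u_n^2|\mathfrak A_{n-1}]\le\alpha_n,\qquad\sum_{n=1}^\infty\alpha_n/n<\infty.\tag{2.3}$$
The $v_n$ are identically distributed, $v_n$ is independent of the $\sigma$-algebra generated by $\mathfrak A_{n-1}$ and $u_n$, and
$$E[v_n]=0,\qquad E[v_n^2]=\sigma^2>0,\qquad E[v_n^4]<\infty.\tag{2.4}$$

A choice of $M$ and of the error laws subject to these conditions is a *model*. A model is called

- *normal* if $v_n$ is normal;
- *memoryless* if the law of $u_n$ given $\mathfrak A_{n-1}$ depends only on $n$ and $X_n$;
- *accurate* if $\sum\alpha_n/\sqrt n<\infty$;
- *error-free* if $u_n\equiv0$.

Set $\ell_n=1$ for $n<16$, and define
$$\tau_0=\sigma/\beta,\qquad\tau^2=\operatorname{Var}[v_1/\beta+\kappa v_1^2],\qquad G^2=\max_{0\le p\le1}\{\tau_0^2(1+p)^2+\tau^2(1-p^2)\}.\tag{2.5}$$
If $\tau^2\le2\tau_0^2$, the maximum is at $p=1$ and $G=2\tau_0$. Otherwise it is at $p=\tau_0^2/(\tau^2-\tau_0^2)$, and $G=\tau^2(\tau^2-\tau_0^2)^{-1/2}$. In a normal model $\tau^2=\tau_0^2+2\kappa^2\sigma^4=\tau_0^2(1+r^2)$, so that (2.5) agrees with (1.1).

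Limit relations between random variables are meant almost surely, and the constants implied in them may be random. We use freely Kronecker's lemma and the convergence of a martingale whose conditional variances are summable.

We also use the theorem of STRASSEN [11], which holds for vectors by the invariance principle of PHILIPP [10]. Take i.i.d. centered vectors in $R^2$ with covariance matrix $\Sigma$, and form the polygon on $[0,1]$ whose value at $k/n$ is the $k$th partial sum divided by $n\ell_n$. Then its uniform distance from
$$\Big\{\Sigma^{1/2}\varphi:\ \varphi\text{ absolutely continuous},\ \varphi(0)=0,\ \int_0^1|\varphi'|^2\le1\Big\}$$
tends to zero almost surely. Put
$$S_n'=-\sum_{m\le n}v_m/\beta,\qquad S_n=-\sum_{m\le n}\{v_m/\beta+\kappa(v_m^2-\sigma^2)\}.$$

**LEMMA 2.1.** *For $0\le k\le n$ and $t=k/n$ there is a random $p=p_{k,n}\in[0,1]$ such that, uniformly in $k$,*
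$$|S'_k|\le\{\tau_0p\sqrt t+o(1)\}n\ell_n,\qquad|S_n-S_k|\le\{\tau\sqrt{1-p^2}\sqrt{1-t}+o(1)\}n\ell_n.$$
*In particular, $\limsup|S_n'|/(n\ell_n)\le\tau_0$ and $\limsup|S_n|/(n\ell_n)\le\tau$.*

PROOF. Approximate the polygon of $(S'_k,S_k)$ by $\Sigma^{1/2}\varphi$, and take $p^2=\int_0^t|\varphi'|^2$. The rows of $\Sigma^{1/2}$ have lengths $\tau_0$ and $\tau$. Apply Schwarz's inequality on $[0,t]$ and on $[t,1]$. ∎

## 3. Two procedures and their convergence

Put
$$\xi_m=X_m-Y_m/\beta,\qquad Z_n=\frac1n\sum_{m\le n}(X_m-Y_m/K_2),\qquad q=1-\frac{K_1}{K_2},\qquad\eta=\frac{1-q}{8\kappa K_2^2}.$$
Both procedures start at $X_1=0$. After $n$ trials they compute a proposal $R_n$ and set
$$X_{n+1}=\text{the point of }[Z_n-\eta,\,Z_n+\eta]\text{ nearest to }R_n.\tag{3.1}$$

**Procedure I** uses $\sigma$ and $\tau$; in the normal case $\sigma$ determines $\tau$. Fix $\varepsilon>0$, and put $\delta=\varepsilon^2/\{64(\tau+\varepsilon)^2\}$ and $\zeta_m=\xi_m-\kappa(Y_m^2-\sigma^2)$. Define
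$$L_n=\frac1n\sum_{m\le n}\xi_m-(\tau_0+\varepsilon)\ell_n,\qquad C_n=\frac1n\sum_{m\le n}\zeta_m-(\tau+\varepsilon)\ell_n,$$
$$B_{k,n}=\frac1{n-k}\Big(\sum_{k<m\le n}\zeta_m-\varepsilon n\ell_n\Big)\quad(k<n),\qquad B_{n,n}=-\infty.$$
If
$$L_k\le C_n\qquad\text{for all integers }k\ge1\text{ with }\log n\le k\le2\delta n,\tag{3.2}$$
put
$$R_n=\min_{\delta n\le k\le n}\max(L_k,B_{k,n}).\tag{3.3}$$
Otherwise put $R_n=C_n$.

The reason for this rule is as follows. The bound $L_n$ is eventually below $\theta$ if the setting errors are small. The bound $C_n$ is eventually below $\theta$ in every model, but it would give the constant $2\tau$. The test (3.2) certifies that $L_k$ has not failed for a long time. A first failure after such a period is a very rare stopping time, and the noise that follows it is too small to need a full iterated logarithm margin. This permits the small margin in $B_{k,n}$.

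**Procedure II** uses no knowledge of the law of $v_n$. Fix $c>0$, put $R_1=Z_1$, and for $n\ge2$ put
$$R_n=\frac1{H_n}\sum_{\sqrt n<m\le n}\frac{\xi_m}m-\frac c{\log n},\qquad H_n=\sum_{\sqrt n<m\le n}\frac1m\sim\frac12\log n.$$

For the analysis write $e_m=X_m-\theta$, $W_m=M(X_m+u_m)$, and
$$U_n=\sum_{m\le n}u_m,\qquad V_n=\sum_{m\le n}W_m^2,\qquad D_n=\sum_{m\le n}W_mv_m.$$
By (2.3) the series $\sum u_m^2/m$ and $\sum u_m/\sqrt m$ converge. Together with (2.1) this gives
$$U_n=o(\sqrt n),\qquad\sum_{m\le n}u_m^2=o(n),\qquad W_m^2\le2K_2^2(e_m^2+u_m^2).\tag{3.4}$$
By (2.2), $|e_m+u_m-W_m/\beta|\le\kappa W_m^2$. Substituting $Y_m=W_m+v_m$, we obtain
$$\sum_{m\le n}(\xi_m-\theta)=S_n'-U_n+A_n',\qquad|A_n'|\le\kappa V_n,\tag{3.5}$$
$$\sum_{m\le n}(\zeta_m-\theta)=S_n-U_n-2\kappa D_n-A_n,\qquad0\le A_n\le2\kappa V_n.\tag{3.6}$$
Here $A_n=\sum_{m\le n}\{\kappa W_m^2-(e_m+u_m-W_m/\beta)\}$ is *nondecreasing*.

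**THEOREM 3.1.** *In every model, Procedure I (with the true $\sigma$ and $\tau$) and Procedure II satisfy $X_n\to\theta$, and $X_{n+1}=R_n$ for all large $n$, with probability one.*

PROOF. By (2.1), $|e_m+u_m-W_m/K_2|\le q(|e_m|+|u_m|)$. Hence, by (3.4) and the strong law,
$$|Z_n-\theta|\le\frac qn\sum_{m\le n}|e_m|+o(1).\tag{3.7}$$
Since $|e_{n+1}|\le\eta+|Z_n-\theta|$ and $q<1$, the sequence $e_n$ is bounded. Moreover $\rho=\limsup|e_n|$ satisfies $\rho\le\eta/(1-q)=1/(8\kappa K_2^2)$.

It follows that $\limsup V_n/n\le2K_2^2\rho^2$. Thus $\sum W_m^2m^{-4/3}<\infty$, and $D_n=o(n^{2/3})$. The value (3.3) lies between $\min_{\delta n\le k\le n}L_k$ and $L_n$. For Procedure I, (3.5) and (3.6) therefore give
$$|R_n-\theta|\le2\kappa\max_{\delta n\le k\le n}V_k/k+O(n^{-1/3}).\tag{3.8}$$
For Procedure II, the convergence of $\sum u_m^2/m$, $\sum u_m/m$ and $\sum v_m/m$ gives
$$\Big|R_n-\theta+\frac c{\log n}\Big|\le\frac1{H_n}\Big\{2\kappa K_2^2\sum_{\sqrt n<m\le n}\frac{e_m^2}m+o(1)\Big\}.\tag{3.9}$$

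In both cases $\limsup|R_n-\theta|\le4\kappa K_2^2\rho^2\le\rho/2$. As $X_{n+1}$ lies between $Z_n$ and $R_n$, (3.7) yields $\rho\le\max(q,1/2)\rho$, so $\rho=0$. Then $Z_n$ and $R_n$ both tend to $\theta$, and the truncation in (3.1) is eventually inactive. ∎

## 4. Auxiliary lemmas

The first two lemmas concern Procedure I.

**LEMMA 4.1.** *In every model $D_n=o(\sqrt n)$. In an accurate model also $V_n=o(\sqrt n)$.*

PROOF. Put $K=4\kappa K_2^2/\delta$. Theorem 3.1 and (3.8) give
$$|e_{n+1}|\le\frac Kn\sum_{m\le n}(e_m^2+u_m^2)+O(n^{-1/3}).\tag{4.1}$$
Let $p=1$, or let $p=3/4$ if the model is accurate. In either case $\sum u_m^2m^{-p}<\infty$. Multiply (4.1) by $(n+1)^{-p}$ and sum. Since $\sum_{n\ge m}n^{-1-p}\le3m^{-p}$, we get
$$\sum_{m\le N}|e_m|m^{-p}\le3K\sum_{m\le N}e_m^2m^{-p}+O(1).$$
Eventually $3K|e_m|\le1/2$. Hence $\sum|e_m|m^{-p}<\infty$, and so $\sum(e_m^2+u_m^2)m^{-p}<\infty$.

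With $p=1$ this gives $\sum W_m^2/m<\infty$, whence $D_n=o(\sqrt n)$. With $p=3/4$, Kronecker's lemma and (4.1) give $e_n=o(n^{-1/4})$. In an accurate model $\sum_{m\le n}u_m^2=o(\sqrt n)$ as well, so $V_n=o(\sqrt n)$. ∎

Call an integer $T\ge16$ *fresh* if $L_T>\theta$ while $L_k\le\theta$ for all $k$ with $2\log T\le k<T$.

**LEMMA 4.2.** *In every model, with probability one, all but finitely many fresh $T$ satisfy*
$$\max_{T\le n\le T/\delta}|S_n-S_{T-1}|\le\tfrac12\varepsilon T\ell_T.$$

PROOF. Let $T_1<T_2<\cdots$ be the fresh integers, with $T_i=\infty$ if there are fewer than $i$. They are stopping times for $\{\mathfrak A_n\}$. If $T_{i+1}<\infty$, then $L_{T_i}>\theta$ forces $T_i<2\log T_{i+1}$. Hence, as long as these times are finite,
$$T_i\ge2^{i+3},\qquad\log\log T_{i+2}\ge T_i/2-1\ge2^i.$$
On $\{T_i<\infty\}$ the increments of $S$ after $T_i$ are i.i.d. and independent of $\mathfrak A_{T_i}$. By Kolmogorov's inequality,
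$$P\Big\{\max_{T_i\le n\le T_i/\delta}|S_n-S_{T_i}|>\tfrac14\varepsilon T_i\ell_{T_i}\ \Big|\ \mathfrak A_{T_i}\Big\}\le\frac{8\tau^2}{\delta\varepsilon^2\log\log T_i}.$$
The right side is bounded by a summable nonrandom sequence, so the Borel-Cantelli lemma applies. Finally $S_n-S_{n-1}=o(\sqrt n)$, because these increments are identically distributed with finite variance. ∎

The remaining lemmas serve the lower bounds, and the procedure in them is arbitrary. Define
$$h(w)=\begin{cases}w/\beta+\kappa w^2,&|w|\le w_0,\\ w/\beta+\kappa(2w_0|w|-w_0^2),&|w|>w_0,\end{cases}$$
where $w_0>0$ is so small that $1/K_2\le h'\le1/K_1$. Put
$$f=h^{-1},\qquad M_\theta(x)=f(x-\theta).$$
Each $M_\theta$ is increasing and satisfies (2.1) and (2.2). The function $f$ is analytic near $0$, with $f'(0)=\beta$ and $f''(0)=-2\kappa\beta^3$. Thus $M_\theta$ also satisfies (5.1) of [6].

A *plan of length $N$* specifies, for each $n\le N$, the conditional law of $u_n$ as a measurable function of $X_1,Y_1,\dots,X_{n-1},Y_{n-1},X_n$. This law has mean zero and variance at most a constant $\alpha_n$. For $n>N$ we take $u_n=0$.

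Given a plan, let $P_{\theta,\sigma}$ be the law of $(\omega,Y_1,Y_2,\dots)$ when $M=M_\theta$ and $v_n$ is $N(0,\sigma^2)$. We write $P_\theta$ when $\sigma$ is fixed. The conditional density of $Y_n$ given $\mathfrak F_{n-1}$ is positive, and it is continuous in $(\theta,\sigma)$. This has two consequences.

(P1) On each $\mathfrak F_n$, the law $P_{\theta,\sigma}$ is continuous in $(\theta,\sigma)$ in total variation, by Scheffé's theorem.

(P2) $P_{\theta,\sigma}$ has the same null sets as the law of the error-free model with the same $(\theta,\sigma)$, since only $N$ of the conditional densities differ.

**LEMMA 4.3.** *Let $\Theta=R\times\mathcal I$, where $\mathcal I\subset(0,\infty)$ is a point or an open interval. Suppose that for every plan, of any length $N\ge0$, every nonempty relatively open $O\subset\Theta$ and every $\gamma>0$, there are $(\theta,\sigma)\in O$ and an extension of the plan to a length $N'>N$ for which*
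$$\sum_{N<n\le N'}\alpha_n/n\le\gamma,\qquad P_{\theta,\sigma}\Big\{\max_{N<n\le N'}X_n>\theta\Big\}>1-\gamma.\tag{4.2}$$
*Then a succession of such extensions, together with some point of $\Theta$, forms a normal model in which $X_n>\theta$ infinitely often with probability one.*

PROOF. For a fixed plan, the probability in (4.2) is lower semicontinuous in $(\theta,\sigma)$ by (P1). So the inequality persists on a compact neighborhood contained in $O$.

Start with the empty plan. At stage $i$ apply the hypothesis with $\gamma=2^{-i}$, taking for $O$ the interior of the preceding neighborhood. Choose a point common to all the neighborhoods. The union of the plans satisfies (2.3), and later stages do not alter the probability in (4.2). The Borel-Cantelli lemma shows that an overshoot occurs in all but finitely many stages. ∎

For $g>0$ and $0\le t\le1$, put
$$n_k=k!,\quad m_k=\max(n_{k-1},\lfloor tn_k\rfloor),\quad\Delta_k=g\ell_{n_k},\quad\theta_k=\theta+\Delta_k,\quad a=g\sqrt t/\tau_0.\tag{4.3}$$
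Note that $n_k\Delta_k^2\sim2g^2\log k$.

**LEMMA 4.4.** *Fix $\sigma$ and a plan, and suppose that $X_n\to\theta$ a.s. under $P_\theta$. Let $\lambda_k$ be the logarithm of $dP_\theta/dP_{\theta_k}$ on $\mathfrak F_{m_k}$. Then, a.s. under $P_\theta$,*
$$\liminf_{k\to\infty}\lambda_k/\log k=a^2-2a.$$
*If $t=0$, then $\lambda_k=o(\log k)$.*

PROOF. Let $N$ be the length of the plan. The first $N$ observations contribute $o(1)$ to $\lambda_k$, by continuity of their densities. For $N<i\le m_k$, the $i$th observation contributes $(2d_iv_i+d_i^2)/(2\sigma^2)$, where $d_i=f(X_i-\theta)-f(X_i-\theta_k)$.

Put $\tilde d_i=d_i-\beta\Delta_kI(i>n_{k-1})$. Since $|d_i|\le K_2\Delta_k$, $X_i\to\theta$ and $f'$ is continuous,
$$\sum_{N<i\le m_k}\tilde d_i^{\,2}\le K_2^2n_{k-1}\Delta_k^2+o(n_k\Delta_k^2)=o(\log k).$$
The $\tilde d_i$ are predictable and the $v_i$ are normal. For every $x>0$ the exponential martingale inequality therefore gives
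$$P_\theta\Big\{\Big|\sum\tilde d_iv_i\Big|>x\log k,\ \ \sigma^2\sum\tilde d_i^{\,2}\le\tfrac14x^2\log k\Big\}\le2k^{-2}.$$
Thus $\sum\tilde d_iv_i=o(\log k)$, and
$$\lambda_k=\frac{\beta\Delta_k}{\sigma^2}\sum_{n_{k-1}<i\le m_k}v_i+(a^2+o(1))\log k.$$
If $t=0$ the sum is empty. Otherwise the first terms on the right are independent centered normal variables with variances $(2a^2+o(1))\log k$. By the two Borel-Cantelli lemmas, their lower limit after division by $\log k$ is $-2a$. ∎

The next lemma shows how setting errors imitate a shift of the root.

**LEMMA 4.5.** *Let $v$ be $N(0,\sigma^2)$ and $b=2\kappa\sigma^4/(\beta^2\tau^2)$. Let $Y=f(y+u)+v$, where $u=\pm\sqrt{b\Delta}$ with equal probabilities, independently of $v$. Let $\Lambda$ be the ratio, evaluated at $Y$, of the density of $Y$ to that of $N(f(y-\Delta),\sigma^2)$. As $(y,\Delta)\to(0,0)$ with $\Delta>0$,*
$$E[\log\Lambda]\sim\Delta^2/(2\tau^2),\qquad E[(\log\Lambda)^2]=O(\Delta^2).$$

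PROOF. Write $f(y\pm\sqrt{b\Delta})-f(y-\Delta)=\sigma(d\pm s)$. Taylor's formula gives
$$d\sim(\beta-\kappa\beta^3b)\Delta/\sigma=\tau_0\Delta/\tau^2,\qquad s^2\sim\beta^2b\Delta/\sigma^2=2\kappa\sigma^2\Delta/\tau^2.$$
Put $z=(Y-f(y-\Delta))/\sigma-d=\pm s+v/\sigma$. Then
$$\log\Lambda=dz+\tfrac12d^2-\tfrac12s^2+\log\cosh(sz).$$
The second assertion follows from $0\le\log\cosh x\le x^2/2$. For the first, use $\log\cosh x=x^2/2-x^4/12+O(x^6)$, which holds on the whole line, together with $E[z]=0$, $E[z^2]=1+s^2$ and $E[z^4]=3+O(s^2)$. We obtain
$$E[\log\Lambda]=\frac{d^2}2+\frac{s^4}4+O(s^6)\sim\frac{(\tau_0^2+2\kappa^2\sigma^4)\Delta^2}{2\tau^4}=\frac{\Delta^2}{2\tau^2}.\qquad∎$$

## 5. Main results

We begin with a known response variance.

**THEOREM 5.1.** *Procedure I, run with the true $\sigma$ and $\tau$, approximates $\theta$ from below in every model. In every accurate model,*
$$\limsup_{n\to\infty}(\theta-X_n)/\ell_n\le G+2\varepsilon\qquad a.s.$$

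PROOF. By Theorem 3.1 it is enough to study $R_n$. By (3.4), (3.6), Lemma 4.1 and the monotonicity of $A_n$,
$$\sum_{k<m\le n}(\zeta_m-\theta)\le S_n-S_k+o(\sqrt n)\qquad\text{uniformly in }0\le k<n.\tag{5.1}$$
With $k=0$ and Lemma 2.1, this shows that $C_n\le\theta$ for all large $n$.

Let $n$ be large and suppose that (3.2) holds. Then $L_k\le\theta$ for $\log n\le k\le2\delta n$. If $L_n\le\theta$, the term $k=n$ in (3.3) gives $R_n\le\theta$. Otherwise let $T\le n$ be the first integer above $2\delta n$ with $L_T>\theta$. Since $2\log T\ge\log n$, the integer $T$ is fresh. Also $L_{T-1}\le\theta$ and $T-1\ge\delta n$. By (5.1) and Lemma 4.2,
$$\sum_{T\le m\le n}(\zeta_m-\theta)\le\tfrac12\varepsilon T\ell_T+o(\sqrt n)\le\varepsilon n\ell_n.$$
Thus $B_{T-1,n}\le\theta$, and the term $k=T-1$ in (3.3) gives $R_n\le\theta$. The first assertion follows.

Now let the model be accurate. By Lemma 4.1, the sums in (3.5) and (3.6) equal $S'_n+o(\sqrt n)$ and $S_n+o(\sqrt n)$. Hence, for large $k$ and $n$,
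$$L_k\le\theta-\tfrac12\varepsilon\ell_k,\qquad C_n\ge\theta-2(\tau+\varepsilon)\ell_n.$$
For $\log n\le k\le2\delta n$ we have $\frac12\varepsilon\ell_k\ge\frac12\varepsilon\ell_{\lfloor2\delta n\rfloor}\sim\sqrt8(\tau+\varepsilon)\ell_n$. So (3.2) holds for all large $n$.

Let $\delta n\le k\le n$ and $t=k/n$, and take $p$ from Lemma 2.1. Since $k\ell_k\le\sqrt t\,n\ell_n$, we have, uniformly in $k$,
$$t(\theta-L_k)\le\{\tau_0(1+p)\sqrt t+\varepsilon+o(1)\}\ell_n,$$
$$(1-t)(\theta-B_{k,n})\le\{\tau\sqrt{1-p^2}\sqrt{1-t}+\varepsilon+o(1)\}\ell_n.$$
The second line is omitted when $k=n$. Add the two lines and apply Schwarz's inequality and (2.5). This gives
$$\theta-\max(L_k,B_{k,n})\le\{G+2\varepsilon+o(1)\}\ell_n,$$
and (3.3) yields the second assertion. ∎

The next theorem shows that $G$ cannot be lowered, even when $M$ is known up to translation. In its main case, the errors wait until the response noise suggests a root that is too large, and then prolong that impression.

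**THEOREM 5.2.** *Fix $\sigma$, and let $G$ be given by (1.1). Suppose that a procedure satisfies*
$$\limsup_{n\to\infty}|X_n-\theta|/\ell_n\le\Gamma\qquad a.s.\tag{5.2}$$
*in the error-free normal model with $M=M_\theta$, for every $\theta$.*

*(a) If $\Gamma<G$, there is a normal model with the same $\sigma$, with $M=M_\theta$ for some $\theta$, and with $u_n^2\le\mathrm{const}\cdot\ell_n$, in which $X_n>\theta$ infinitely often with probability one.*

*(b) If $\Gamma<\max(2\tau_0,\tau)$, this model can be taken memoryless.*

PROOF. We verify the hypothesis of Lemma 4.3 with $\mathcal I=\{\sigma\}$.

*Choice of constants.* We choose $\Gamma<\Gamma_0<\Gamma_1<g$ and $t$ in one of two ways. The notation is that of (4.3), and $c_0=(1-t)g^2/\tau^2$.

Case A. Either $g<2\tau_0$ and $t=1$, or else $r>1$, $g<G$ and $t=r^{-2}$. For the first choice, $c_0=0$ and $0<a<2$. For the second, $a=g/(r\tau_0)$ and $a^2+c_0=2g^2/\tau^2=2ag/G$. In both instances we can choose $c_0<c_1<c_2<2a-a^2$.

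Case B. Here $g<\tau$ and $t=0$. We choose $c_0<c_1<c_2<1$.

Case A covers (a). Case A with $t=1$ and Case B together cover (b).

*The errors.* Let a plan of length $N$, a bounded open interval $O$ and $\gamma>0$ be given. Let $P_\theta$ refer to this plan. By (P2), relation (5.2) holds under every $P_\theta$. Take a large integer $j$ with $n_{j-1}\ge\max(N,16)$. For $\theta\in O$ define a random index $J$ and a number $\pi$ as follows.

- In Case A, $J$ is the first $k\ge j$ with $\lambda_k\le-c_2\log k$, and $\pi=1$. By Lemma 4.4, $J$ is finite a.s.
- In Case B, $J$ is drawn independently and uniformly from $\{j,\dots,2j-1\}$, and $\pi=1/j$.

For $m_J<n\le n_J$ let $u_n=\pm\sqrt{b\Delta_J}$ with independent fair signs, where $b$ is as in Lemma 4.5. For all other $n>N$ let $u_n=0$. Denote the joint law of $J$ and the data by $Q_\theta$. Up to time $m_J$ the data evolve as under $P_\theta$.

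For real $\vartheta$, let $T(\vartheta)$ be the first $n>n_{j-1}$ with $|X_n-\vartheta|>\Gamma_1\ell_n$, and put
$$E_k(\vartheta)=\{n_{k-1}<T(\vartheta)\le n_k\}.$$
For fixed $\vartheta$ these events are disjoint. Since $X_n$ is $\mathfrak F_{n-1}$-measurable,
$$\nu_k=\max\{m_k,\ \min(n_k,\,T(\theta_k)-1)\}$$
is a stopping time for $\{\mathfrak F_n\}$, and $E_k(\theta_k)\in\mathfrak F_{\nu_k}$. Put $\lambda'_k=\sum_{m_k<n\le\nu_k}\log\Lambda_n$, where $\Lambda_n$ is the ratio in Lemma 4.5 with $Y=Y_n$, $y=X_n-\theta$ and $\Delta=\Delta_k$.

*Three likely events.* For each $\theta$, the $Q_\theta$-probability of each of the events
$$T(\theta_J)>n_{J-1},\qquad\pi e^{\lambda_J}\le J^{-c_2},\qquad\lambda'_J\le c_1\log J\tag{5.3}$$
tends to one as $j\to\infty$.

For the first event, (5.2) shows that, with probability tending to one, $|X_n-\theta|\le\Gamma_0\ell_n$ for $n_{j-1}<n\le n_{J-1}$. It remains to note that $\Delta_k\le(\Gamma_1-\Gamma_0)\ell_{n_{k-1}}$ for large $k$.

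The second event holds by definition in Case A. In Case B it follows from $\pi\le2/J$, $c_2<1$ and $\lambda_k=o(\log k)$.

For the third, condition on $J=k$ and $\mathfrak F_{m_k}$. When $m_k<n\le\nu_k$ we have $|X_n-\theta|\le\Gamma_1\ell_{n_{k-1}}+\Delta_k$, and this nonrandom bound tends to zero. By Lemma 4.5, the conditional means of the terms of $\lambda'_k$ add up to at most
$$(1+o(1))(n_k-m_k)\Delta_k^2/(2\tau^2)=(c_0+o(1))\log k.$$
Their conditional variances add up to $O(\log k)$. Both bounds are nonrandom, so Chebyshev's inequality bounds the probability of failure by $O(1/\log j)$.

*Change of measure.* Suppose that $J=k$, that (5.3) holds, and that $X_{n_k}\le\theta$. Then $\theta_k-X_{n_k}\ge g\ell_{n_k}>\Gamma_1\ell_{n_k}$, so $E_k(\theta_k)$ occurs.

On $\mathfrak F_{\nu_k}$, the measure $Q_\theta(\,\cdot\,\cap\{J=k\})$ has density at most $\pi e^{\lambda_k+\lambda'_k}$ with respect to $P_{\theta_k}$. Under the last two inequalities of (5.3), this density is at most $k^{c_1-c_2}$. Let $\varepsilon_j(\theta)$ be the probability that (5.3) fails. Then
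$$Q_\theta\{X_{n_J}\le\theta\}\le\varepsilon_j(\theta)+j^{c_1-c_2}\sum_{k\ge j}P_{\theta+\Delta_k}\big(E_k(\theta+\Delta_k)\big).$$
Integrate over $O$, substituting $\vartheta=\theta+\Delta_k$ in the $k$th term. For large $j$ all these $\Delta_k$ are at most $1$, and $\sum_kP_\vartheta(E_k(\vartheta))\le1$ by disjointness. Hence
$$\int_OQ_\theta\{X_{n_J}\le\theta\}\,d\theta\le\int_O\varepsilon_j(\theta)\,d\theta+j^{c_1-c_2}(|O|+1)\longrightarrow0$$
by dominated convergence. So for every large $j$ there is $\theta\in O$ with $Q_\theta\{X_{n_J}>\theta\}>1-\gamma$.

*The extension.* In Case A, the event $\{J=k\}$ is determined by the levels and responses up to time $m_k$. Cutting the errors off at a sufficiently large $N'$ therefore gives a plan that satisfies the second part of (4.2). In Case B, fix a value of $J$ for which the conditional probability of $X_{n_J}>\theta$ exceeds $1-\gamma$, and take $N'=n_J$.

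The new errors vanish for $n\le n_{j-1}$ and satisfy $u_n^2\le bg\ell_n$. Since $\sum\ell_n/n<\infty$, the first part of (4.2) holds for large $j$. If $t=1$ the new errors are all zero, and in Case B their laws depend on $n$ alone. Lemma 4.3 now gives both (a) and (b). ∎

**COROLLARY 5.3.** *Fix $\sigma$. Consider the procedures that approximate $\theta$ from below in all normal models with this $\sigma$. Let $G^*$ be the infimum of the $\Gamma$ for which one of them has $\limsup(\theta-X_n)/\ell_n\le\Gamma$ a.s. in all the error-free models among these. Then $G^*=G$. If only memoryless normal models are admitted, then*
$$(\sigma/\beta)\max(2,\sqrt{1+r^2})\le G^*\le G.\tag{5.4}$$
*Both statements remain true with "accurate" in place of "error-free".*

PROOF. Such a procedure satisfies (5.2), so Theorem 5.2 gives the lower bounds. Theorem 5.1 gives the upper bound, since $\varepsilon$ is arbitrary. ∎

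The two bounds in (5.4) coincide for $r\le1$. Their ratio is largest at $r=\sqrt3$, where it is $2/\sqrt3$. We do not know the exact memoryless constant for $r>1$.

The last theorem shows that exact knowledge of $\sigma$ cannot be dispensed with.

**THEOREM 5.4.** *(a) In every model, Procedure II satisfies $(\theta-X_n)\log n\to c$ a.s. In particular, it approximates $\theta$ from below.*

*(b) Let $\mathcal I\subset(0,\infty)$ be a nonempty open interval. Suppose that a procedure satisfies $(X_n-\theta)\log n\to0$ a.s. in the error-free normal model with $M=M_\theta$, for every $\theta$ and every $\sigma\in\mathcal I$. Then there is a memoryless normal model, with $\sigma\in\mathcal I$ and $M=M_\theta$ for some $\theta$, in which $X_n>\theta$ infinitely often with probability one.*

PROOF. (a) Put $\phi_n=1+\max_{m\le n}|e_m|\log m$. Since $e_m\to0$ and $\sum_{\sqrt n<m\le n}1/(m\log m)$ is bounded,
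$$\sum_{\sqrt n<m\le n}e_m^2/m=o(\phi_n).$$
By (3.9) and Theorem 3.1, $|e_{n+1}|\log(n+1)\le c+o(\phi_n)$. Hence $\phi_n$ is bounded. The displayed sum then tends to zero, and (3.9) gives the assertion.

(b) We again use Lemma 4.3. Let a plan of length $N$, an open set $O$ and $\gamma>0$ be given. Fix $(\theta',\sigma')\in O$, and write $P=P_{\theta',\sigma'}$ and $\mu(x)=f(x-\theta')$. By (P2), $(X_n-\theta')\log n\to0$ a.s. under $P$. Choose $N_1\ge N$ so that
$$P\{|\mu(X_n)|\le w_0/2\text{ for all }n>N_1\}>1-\gamma/2.\tag{5.5}$$

Fix $0<c'<\min(w_0^2/8,\ \gamma K_1^2/2)$. For a large $N'$ put $s=c'/\log N'$. Let $z$ be $N(0,s)$, and put $z^*=zI(|z|\le w_0/2)$ and $s^*=E[z^{*2}]$. Then $s^*\sim s$ as $N'\to\infty$. Set
$$\theta=\theta'-\kappa s^*,\qquad\sigma^2=\sigma'^2-s.$$
For large $N'$ the point $(\theta,\sigma)$ lies in $O$.

Extend the plan as follows. If $N_1<n\le N'$ and the level $x$ satisfies $|\mu(x)|\le w_0/2$, let $u_n$ have the law of
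$$h(\mu(x)+z^*)-(x-\theta).$$
In all other cases with $n>N$, let $u_n=0$. These laws depend only on $n$ and $x$. As $h$ is quadratic on $[-w_0,w_0]$,
$$E[h(\mu(x)+z^*)]=x-\theta'+\kappa s^*=x-\theta,$$
so they have mean zero. Their variances are at most $s/K_1^2$, because $h'\le1/K_1$. Hence $\sum_{N<n\le N'}\alpha_n/n\le s(1+\log N')/K_1^2\le\gamma$.

Let $Q$ be the law of the data for the extended plan and the parameter $(\theta,\sigma)$. By (P1), the total variation distance between $P$ and $Q$ on $\mathfrak F_{N_1}$ tends to zero as $N'\to\infty$. At a step $n\in(N_1,N']$ with $|\mu(x)|\le w_0/2$, the response under $Q$ is $\mu(x)+z^*+v_n$. With $z$ in place of $z^*$ it would be $N(\mu(x),\sigma'^2)$, which is its law under $P$. The two conditional laws therefore differ in total variation by at most
$$\Pr\{|z|>w_0/2\}\le2\exp\{-w_0^2/(8s)\}=o(1/N').$$

Coupling the two processes step by step and using (5.5), we get
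$$Q\{X_{N'}>\theta\}\ge P\{X_{N'}>\theta'-\kappa s^*\}-\gamma/2-o(1).$$
The probability on the right tends to one, since $s^*\log N'\to c'>0$. Thus (4.2) holds for large $N'$, and Lemma 4.3 applies. ∎

**EXAMPLE.** The process of [1] and [6], with the bias proposed there, is
$$X_{n+1}=X_n-An^{-1}(Y_n+D'\ell_n),\qquad2AK_1>1,\quad D'>\tfrac12\sigma(2A\beta-1)^{1/2}.$$
Under the conditions of Theorem 5.1 of [6], the expansion in the proof of that theorem gives $X_n-\theta=O(\ell_n)$ and
$$\limsup_{n\to\infty}\frac{\theta-X_n}{\ell_n}=\frac{2AD'}{2A\beta-1}+\frac{A\sigma}{\sqrt{2A\beta-1}}>\frac{2A\sigma}{\sqrt{2A\beta-1}}\ge\frac{2\sigma}\beta.$$
One choice of $A$ and $D'$ serves an open interval of values of $\sigma$. By Theorem 5.4 (b), this process therefore overshoots infinitely often in some model that satisfies all the hypotheses of Theorem 5.1 of [6] except the rate condition $\alpha_n=Ln^{-d}$, $d>1$. For normal response errors with known $\sigma$ and $r\le1$, Procedure I with small $\varepsilon$ stays below $\theta$ without that condition, and it has the smaller constant when the condition holds.
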